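\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\usepackage{algorithm,algpseudocode,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\row}{\mathrm{row}}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Admissible Control Variates for Black-box Gradient Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-function gradient estimators are often paired with a control variate built from a model of the black-box reward. Zhao, Zhang and Wang recently found the best such control variate in a row-wise, prefix-dependent family, assuming that the model is exact. We remove both the restriction to this family and the assumption on the model. Among \emph{all} unbiased estimators that use one oracle call and the same gradient directions, we find the minimum variance in closed form and determine exactly which estimators are admissible. The row-wise optimum generically is not admissible: an explicit correction lowers its variance by the same positive amount for every reward, however wrong the model is. We then approximate this correction with rollouts that are never sent to the oracle. The resulting estimator is exactly unbiased, never increases the variance, and recovers a $1-O(1/K)$ fraction of the gain from $K$ rollouts. It has uniformly minimum variance among all rules that use the same information and give the same guarantees. It also replaces the exponential enumeration in the row-wise method by polynomially many model evaluations.
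\end{abstract}

\section{Introduction}
A predictor that is trained through a solver, a tool or a human judge outputs $d$ discrete actions and receives a single number in return. The score-function estimator \citep{williams} turns this number into an unbiased gradient. Since each evaluation is costly, it is worth spending computation on a control variate that reduces the noise.

Control variates are usually designed one action at a time. The strongest optimality result for this design is due to \citet{zzw}. They allow the $j$-th correction to be any centered function of the first $j$ actions whose rows point along the layer inputs at step $j$. They show that the variance then splits over actions, and that a projection minimizes it (their Theorems 4.4 and 4.5).

This leaves three questions. The optimum is taken over one family, so other estimators with the same gradient directions may do better. It is computed from the true reward, whereas the algorithm must use a fitted model. Finally, its evaluation enumerates exponentially many continuations.

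We address all three with one observation. The unknown reward enters an unbiased one-call estimator, on average, only along the total score of the sampled sequence. Any part of the control variate that is orthogonal to this score cannot cancel reward noise. Its only use is to keep the mean at zero, and it should be as small as that constraint permits. This gives the following results, summarized in Table~\ref{tab}.

Theorem~\ref{thm:main} gives the minimum variance over all unbiased one-call estimators with prescribed directions, and it lists the admissible ones. It also gives a closed-form correction that improves any control variate by an amount $\Gamma$ independent of the reward. For the row-wise optimum, $\Gamma$ is generically positive (Proposition~\ref{prop:strict}), and it can be a constant fraction of the REINFORCE variance. Theorems~\ref{thm:rollout} and~\ref{thm:best} give the best safe version of the correction for a finite number of rollouts. Corollary~\ref{cor:poly} removes the enumeration.

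\begin{table}[t]
\centering\small
\caption{Comparison with the row-wise optimum. The last row refers to Corollary~\ref{cor:poly} with unrestricted directions, where $\tau$ is the accuracy and $\mu$ measures how far the scores concentrate on one line.}\label{tab}
\begin{tabular}{lll}
\toprule
& \citet{zzw} & This paper\\
\midrule
Competitors & prefix-dependent corrections & all unbiased one-call estimators\\
Exact model, factorized predictor & positive variance in general & zero variance\\
Inexact model & unbiased & lower by $\Gamma$ for every reward; admissible\\
Model evaluations & exponential in $d$ & $O\big(d^2/((1-\mu)\tau)\big)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}
\paragraph{Optimal control variates within a family.}
Closed-form optima are known for action-independent baselines \citep{greensmith,otb}, for action-dependent baselines with orthogonal scores \citep{wu}, and for the row-wise family \citep{zzw}. Trajectory-wise control variates also use later actions \citep{cheng}. \citet{abc} prove that exact values and advantages minimize the covariance of a single step's term within that family. Each of these results optimizes over a fixed form for a known reward. We compare arbitrary estimators over all rewards at once.

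\paragraph{Difference estimators and admissibility.}
With unrestricted directions, our admissible estimators are the difference estimators of survey sampling \citep{csw}. They are also a case of the doubly robust policy gradient of \citet{huang}, who show that it has zero variance with an exact model. That estimator and that property are therefore known. Admissibility among unbiased estimators was studied by \citet{godambe}, and Lemma~\ref{lem:form} and our averaging over a prior are standard arguments in that literature. To our knowledge, the complete class under a constraint on directions and the uniform improvement of action-wise control variates are new. The improvement has no analogue for a scalar parameter with nonzero score. Debiasing by the pseudoinverse of a mean matrix is also familiar from slate evaluation \citep{slate}.

\paragraph{Unlabeled samples.}
Rollouts without oracle calls play the role of unlabeled data in prediction-powered inference \citep{ppi}. \citet{mani} show that such methods can increase the variance in finite samples. Our correction cannot. Its optimality proof combines the completeness argument of \citet{halmos} with rare-outlier perturbations in the manner of \citet{bahadur}.

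\section{Problem Statement}
\paragraph{Black-box setting.}
An autoregressive or factorized predictor with parameter $\theta\in\R^n$ samples $b$ from $\Omega=\mathcal V^d$, where $\mathcal V$ is finite and $p(b)>0$ for all $b$. Write
\[
s_j=\nabla_\theta\log p(b_j\mid b_{<j}),\qquad S_{<j}=\sum_{i<j}s_i,\qquad S=\sum_{j\le d}s_j .
\]
The reward is an unknown function $f:\Omega\to\mathcal Y$, where $\mathcal Y\subseteq\R$ is closed and has at least two points. For $c:\Omega\to\R$ put $g_c=\E[cS]$. The target is $g=g_f$. We use $\Var(X)=\E\|X-\E X\|^2$, and write $\Var_f$ to indicate the true reward. All projectors are orthogonal, and $^+$ denotes the pseudoinverse.

\paragraph{The row-wise estimator.}
Following \citet{zzw}, let $\mathcal H_j$ be the space of gradients each of whose rows is a multiple of that row's layer input at step $j$. We use only that $\mathcal H_j$ is determined by $b_{<j}$ and contains $s_j$. Let $\Pi_j$ be its projector, and put $D_jX=\E[X\mid b_{\le j}]-\E[X\mid b_{<j}]$. Given a fitted model $\hat f$, their Algorithm 1 returns
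\begin{equation}\label{eq:row}
\hat g^{\row}=fS-U^{\row},\qquad U^{\row}=\sum_{j=1}^d\Pi_jD_j(\hat fS).
\end{equation}
Indeed, it first subtracts the action-value terms $q_j=D_j(\E[\hat f\mid b_{\le j}]s_j)\in\mathcal H_j$, and then subtracts $\Pi_j(D_j(\hat fS)-q_j)$. Their row-wise optimum is the case $\hat f=f$.

\paragraph{Realizable and admissible estimators.}
Fix subspaces $W(b)\ni S(b)$ of allowed directions. The main choices are $W^{\row}=\mathcal H_1+\dots+\mathcal H_d$, which allows exactly the directions used in \eqref{eq:row}, and $W=\R^n$. Let $P(b)$ be the projector onto $W(b)$, and let $M=\E P$.

A \emph{one-call estimator} is any square-integrable $\tilde g=T(b,f(b),\omega)$, where $\omega$ is independent randomness, such that $\E\tilde g=g_f$ for every $f:\Omega\to\mathcal Y$. The map $T$ may be nonlinear, and may depend in any way on the predictor and on a fixed fitted model. The estimator is \emph{realizable} if $\tilde g\in W(b)$. It is \emph{admissible} if no realizable one-call estimator has variance at most as large for every $f$ and smaller for some $f$. Our goal is to find the admissible estimators, and to improve the others.

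\section{Admissible Control Variates}
\subsection{Why the Row-wise Optimum Can Be Improved}
\begin{example}\label{ex}
Let $b_j\in\{\pm1\}$ be independent with $p(b_j)\propto e^{\theta_jb_j}$, and take $\theta=0$. Then $S=\sum_jb_je_j$, $\mathcal H_j=\R e_j$ and $W^{\row}=\R^d$. For $\hat f=b_1b_t$ with $2\le t<d$, equation \eqref{eq:row} gives $U^{\row}=\hat f\sum_{j>t}b_je_j$. Write
\[
U^{\row}=cS+\varepsilon,\qquad c=(1-t/d)\hat f .
\]
Then $S^\top\varepsilon=0$, $\E\varepsilon=0$ and $\|\varepsilon\|^2=t(d-t)/d$. Hence $(f-c)S$ is unbiased, and for \emph{every} reward $f$,
\[
\Var_f\big((f-c)S\big)=\Var_f(\hat g^{\row})-t(d-t)/d .
\]
At $t=d/2$ the gain is $d/4$, while REINFORCE has variance at most $d$ when $|f|\le1$. If the model is exact, the variance falls from $t$ to $t^2/d$, which is a factor $d/2$ at $t=2$.
\end{example}

In general the part of a control variate orthogonal to $S$ has a nonzero mean, so it cannot simply be dropped. We next determine how much of it can be removed.

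\subsection{A Complete Class of Estimators}
Let $\mathcal U$ be the space of functions $U$ with $U(b)\in W(b)$ and $\E U=0$. We use the inner product $\langle X,Y\rangle_p=\E[X^\top Y]$ on vector-valued functions.

\begin{lemma}[Normal form]\label{lem:form}
For every realizable one-call estimator there is $U\in\mathcal U$, independent of $f$, such that $\E[\tilde g\mid b]=f(b)S(b)-U(b)$.
\end{lemma}
\begin{proof}
Put $t(b,y)=\E_\omega T(b,y,\omega)$. Subtracting the unbiasedness conditions for two rewards that differ only at $b$ gives $t(b,y)-t(b,y')=(y-y')S(b)$. So $U(b)=yS(b)-t(b,y)$ does not depend on $y$. It lies in $W(b)$, and unbiasedness gives $\E U=0$.
\end{proof}

For a scalar surrogate $c:\Omega\to\R$, define
\begin{equation}\label{eq:gc}
U_c=cS-PM^+g_c,\qquad \hat g_c=fS-U_c=(f-c)S+PM^+g_c .
\end{equation}

\begin{lemma}[Projection]\label{lem:proj}
$U_c$ is the orthogonal projection of $cS$ onto $\mathcal U$. In particular, $\hat g_c$ is a realizable one-call estimator.
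\end{lemma}
\begin{proof}
The kernel of a positive combination of projectors is the intersection of their kernels, so its range is the sum of their ranges. Thus $g_c\in\ran M$, and $\E U_c=0$. For every $v\in\R^n$ and $U\in\mathcal U$,
\begin{equation}\label{eq:perp}
\langle Pv,U\rangle_p=v^\top\E U=0 .
\end{equation}
Taking $v=M^+g_c$ shows that $cS-U_c$ is orthogonal to $\mathcal U$.
\end{proof}

Let $u=S/\|S\|$, with $u=0$ if $S=0$. Then $B=P-uu^\top$ projects onto the allowed directions orthogonal to the score. Put $A=\E B$.

\begin{theorem}\label{thm:main}
Let $\tilde g$ be any realizable one-call estimator.
\begin{enumerate}[label=(\roman*)]
\item \emph{(Minimum variance.)} For every $f$,
\[
\Var_f(\tilde g)=g^\top(M^+-I)g+\E\|\tilde g-PM^+g\|^2 .
\]
The minimum $g^\top(M^+-I)g$ is attained by $\hat g_c$ when $c=f$.
\item \emph{(Completeness.)} There is $c:\Omega\to\conv\mathcal Y$, independent of $f$, such that for every $f$,
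\[
\Var_f(\tilde g)\ge\Var_f(\hat g_c)+\E\|\tilde g-\hat g_c\|^2 .
\]
\item \emph{(Admissibility.)} The admissible estimators are exactly the $\hat g_c$ with $c:\Omega\to\conv\mathcal Y$.
\item \emph{(Closed-form correction.)} For $U\in\mathcal U$ put
\begin{equation}\label{eq:eps}
\lambda=A^+\E[BU],\qquad\varepsilon=B(U-\lambda),\qquad\Gamma(U)=\E\|\varepsilon\|^2 .
\end{equation}
Then $fS-U+\varepsilon=\hat g_c$ for $c=S^\top(U-\lambda)/\|S\|^2$, with $c=0$ where $S=0$. For every $f:\Omega\to\R$,
\[
\Var_f(fS-U+\varepsilon)=\Var_f(fS-U)-\Gamma(U).
\]
No realizable one-call estimator achieves a larger reduction for all real rewards at once.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Up to a term common to all estimators, the variance of $fS-U$ is the squared distance from $U$ to $U_f$. The targets $U_f$ lie in a subspace with at most one degree of freedom per outcome, and projecting $U$ onto that subspace brings it closer to all of them.

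With $W=\R^n$, expanding (i) in the increments $D_j$ gives Theorem 4.4 of \citet{zzw}. With $W=W^{\row}$, their row-wise optimum is one of the competitors. It is strictly improved under mild conditions.

\begin{proposition}[Strict improvement]\label{prop:strict}
Let $W=W^{\row}$ or $W=\R^n$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $S_{<j}\notin\mathcal H_j$ for every $j\ge2$ and every prefix, and let $\hat f=f$. Then $\Var_f(\hat g^{\row})>0$ unless $f$ depends on $b_1$ alone. In contrast, the minimum in Theorem~\ref{thm:main}(i) is zero whenever $g=0$, and whenever $W$ does not depend on $b$, as for a factorized predictor.
\item Suppose that at one prefix $z$ of length $d-1$ we have $S_{<d}\notin\mathcal H_d$. Suppose also that three values $v_1,v_2,v_3$ have affinely independent scores $s_d(v_i)$ at $z$ and distinct fitted rewards $\hat f(z,v_i)$. Then $\Gamma(U^{\row})>0$, so $\hat g^{\row}$ is strictly improved for every true reward.
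\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:strict}. The condition $S_{<d}\notin\mathcal H_d$ asks only that some row of the earlier score is not a multiple of the current layer input. Affine independence holds for a trainable softmax layer with at least three values and nonzero input $h$, whose score block is $(e_v-p(\cdot\mid z))\otimes h$. For such predictors, (ii) applies to almost every fitted model.

\subsection{Computing the Correction from Rollouts}
The vector $\lambda$ in \eqref{eq:eps} involves expectations over $\Omega$, and plugging in an independent estimate would in general introduce bias. Algorithm~\ref{alg} instead solves for $\lambda$ on a sample that \emph{includes} the evaluated sequences. The corrections then sum to zero, so by exchangeability each has mean zero.

\begin{algorithm}[htbp]
\caption{Correcting a control variate with $K$ rollouts and $L$ oracle calls.}\label{alg}
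\begin{algorithmic}[1]
\Require control variate $U\in\mathcal U$, integers $K\ge2$ and $1\le L\le K$
\State sample $b^1,\dots,b^K$ independently from $p$, and compute $S_i,U_i,B_i$ at each $b^i$
\State $C\gets\sum_{i\le K}B_i$; \quad $\hat\lambda\gets C^+\sum_{i\le K}B_iU_i$; \quad $N_i\gets B_i(U_i-\hat\lambda)$
\State query $y_i=f(b^i)$ for $i\le L$
\State \Return $\hat g_{K,L}=\frac1L\sum_{i\le L}(y_iS_i-U_i+N_i)$
\end{algorithmic}
\end{algorithm}

For $W=\R^n$ we have $C=KI-\sum_iu_iu_i^\top$, so line 2 reduces to a $K\times K$ system. If $A=0$ there is nothing to correct. Otherwise, let $\delta\in(0,1]$ be the smallest nonzero eigenvalue of $A$. Let $\mu=\|\E uu^\top\|_{\mathrm{op}}$, and note that $\delta=1-\mu$ when $W=\R^n$ and $\mu<1$. Define
\[
\rho_K=\begin{cases}\dfrac{10}{\delta(K-1)}&\text{if $W=\R^n$ and $\mu<1$},\\[8pt]
\dfrac{2}{\delta(K-1)}+ne^{-\delta(K-1)/8}&\text{otherwise.}\end{cases}
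\]

\begin{theorem}\label{thm:rollout}
Let $\Gamma=\Gamma(U)$ and $\Gamma_K=\E\|N_1\|^2$. The estimator $\hat g_{K,L}$ is unbiased, and its $i$-th summand lies in $W(b^i)$. For every $f$,
\begin{equation}\label{eq:gain}
\Var_f(\hat g_{K,L})=\frac1L\Big(\Var_f(fS-U)-\frac{K-L}{K-1}\,\Gamma_K\Big),
\end{equation}
and
\[
(1-\rho_K)\Gamma\le\Gamma_K\le(1-1/K)\Gamma .
\]
If $W=\R^n$, then also $\Gamma_K\ge(1-4\mu)(1-1/K)\Gamma$.
\end{theorem}

See Appendix~\ref{app:rollout}. When the scores are spread over many directions, $\mu$ is small. One oracle call and one extra rollout then recover almost half of $\Gamma$.

We next show that the same information cannot be put to better use without risking harm. Call $X_i=(S_i,U_i,W(b^i))$ the \emph{record} of rollout $i$. A \emph{rule} is any possibly randomized function of $X_1,\dots,X_K$ and $y_1,\dots,y_L$. An \emph{instance} is a predictor on any finite outcome set, together with allowed directions, a control variate $U\in\mathcal U$ and a real reward. A rule is \emph{safe} if, on every instance, it is unbiased and its variance is at most that of the plain average
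\[
\bar G=\frac1L\sum_{i\le L}G_i,\qquad G_i=y_iS_i-U_i .
\]

\begin{theorem}\label{thm:best}
Suppose either that $W=\R^n$ on all instances and $L\le K$ is arbitrary, or that $L=1$ and rules must take values in $W(b^1)$. Then $\hat g_{K,L}$ is safe, and every safe rule $T$ satisfies, on every instance,
\[
\Var(T)=\Var(\hat g_{K,L})+\E\|T-\hat g_{K,L}\|^2 .
\]
\end{theorem}

See Appendix~\ref{app:best}. The competitors may be nonlinear, may fit baselines to the observed rewards, and may exploit the identities $\E S=\E U=0$. They may not use information beyond the records, such as the probabilities $p(b^i)$.

Finally, $U^{\row}$ need not be computed exactly. Given $b$, draw independent completions $b^{j+}\sim p(\cdot\mid b_{\le j})$ and $b^{j-}\sim p(\cdot\mid b_{<j})$. With $\Pi_j$ taken at $b$, set
\[
\tilde U(b)=\sum_{j=1}^d\Pi_j\big[(\hat fS)(b^{j+})-(\hat fS)(b^{j-})\big].
\]
Sampling continuations was suggested by \citet[Remark A.5]{zzw}, who expected a loss in variance and left the variant to future work. Combined with our correction, it can beat their exact computation.

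\begin{corollary}\label{cor:poly}
Run Algorithm~\ref{alg} with $L=1$. Use the average of $K-1$ independent copies of $\tilde U(b^1)$ as $U_1$, and one copy of $\tilde U(b^i)$ as $U_i$ for $i\ge2$. The output $\hat g$ is unbiased and realizable for any $W\supseteq W^{\row}$. It uses one oracle call and at most $5dK$ rollouts and model evaluations. For all $f$ and $\hat f$,
\[
\Var_f(\hat g)\le\Var_f(\hat g^{\row})-\Gamma(U^{\row})+4d\rho_K\Var(\hat fS).
\]
\end{corollary}

See Appendix~\ref{app:poly}. For $W=\R^n$ and $\mu<1$, the last term is at most $\tau\Var(\hat fS)$ with $O\big(d^2/((1-\mu)\tau)\big)$ rollouts, for any $\tau\in(0,1)$. This count has no further dependence on $n$ or $|\mathcal V|$.

\section{Conclusion}
With a terminal black-box reward, an admissible one-call gradient estimator is determined by one scalar surrogate per sequence. Every other unbiased estimator, generically including the row-wise optimum, can be improved without knowing the reward. For a control variate, Algorithm~\ref{alg} is the best safe way to obtain this improvement from rollouts. Our results concern total variance, and they do not choose among admissible surrogates, since that choice depends on the quality of the model. We have not run experiments, so the size of $\Gamma$ for trained networks remains to be measured.

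\appendix
\section{Appendix}
\subsection{Proof for Theorem~\ref{thm:main}}\label{app:main}
\emph{Part (i).} The difference $\tilde g-PM^+g$ lies in $W(b)$ and has mean zero. As in \eqref{eq:perp}, it is orthogonal to $PM^+g$. Since $\E\|PM^+g\|^2=g^\top M^+MM^+g=g^\top M^+g$, the identity follows. When $c=f$ we have $\hat g_c=PM^+g$.

For the other parts, take $U$ from Lemma~\ref{lem:form} and put $r_f=\E\|\tilde g-\E[\tilde g\mid b]\|^2$. Since $PM^+g=fS-U_f$, the last term in (i) equals $r_f+\|U_f-U\|_p^2$. Subtracting the same expression for $\hat g_c$ gives
\begin{equation}\label{eq:diff}
\Var_f(\tilde g)-\Var_f(\hat g_c)=\underbrace{r_f+\|U-U_c\|_p^2}_{=\,\E\|\tilde g-\hat g_c\|^2}+2\langle U_f-U_c,\,U_c-U\rangle_p .
\end{equation}

\emph{Part (ii).} The set $\{U_c: c\in(\conv\mathcal Y)^\Omega\}$ is a linear image of a polyhedron, so it is closed and convex. Choose $U_c$ to be its nearest point to $U$. The set contains every $U_f$, so the inner product in \eqref{eq:diff} is nonnegative.

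\emph{Part (iii).} By (ii), an admissible estimator equals some such $\hat g_c$ almost surely, for every $f$. Conversely, fix $c:\Omega\to\conv\mathcal Y$, and suppose that \eqref{eq:diff} is nonpositive for all $f$. Draw the values $f(b)$ independently, each from a law on at most two points of $\mathcal Y$ with mean $c(b)$. Since $U_f$ is linear in $f$, the inner product averages to zero, which forces $U=U_c$. Then \eqref{eq:diff} equals $r_f\ge0$ for every $f$, so the improvement is never strict.

\emph{Part (iv).} As in Lemma~\ref{lem:proj}, $\E[BU]\in\ran A$. Hence $\E\varepsilon=0$ and $\varepsilon\in\mathcal U$. Using $PU=U$,
\begin{equation}\label{eq:adm}
U-\varepsilon=uu^\top(U-\lambda)+P\lambda=cS+P\lambda .
\end{equation}
This function lies in $\mathcal U$, and by \eqref{eq:perp} it differs from $cS$ by a function orthogonal to $\mathcal U$. So it equals $U_c$. For every real $c'$, the function $\varepsilon$ is orthogonal to $c'S$ pointwise and to $PM^+g_{c'}$ by \eqref{eq:perp}. It is therefore orthogonal to $U_{c'}$. Thus for $\tilde g=fS-U$ the right side of \eqref{eq:diff} is $\|\varepsilon\|_p^2$. A larger reduction for all $f$ would contradict (iii) with $\mathcal Y=\R$. \qed

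\subsection{Proof for Proposition~\ref{prop:strict}}\label{app:strict}
If $c$ depends only on $b_{\le t}$, then $\E[cS\mid b_{\le t}]=c(S_{<t}+s_t)$. Therefore
\begin{equation}\label{eq:last}
D_t(cS)=(D_tc)S_{<t}+D_t(cs_t),\qquad D_t(cs_t)\in\mathcal H_t .
\end{equation}

\emph{Part (i).} By \eqref{eq:row}, $\hat g^{\row}-g=\sum_j(I-\Pi_j)D_j(fS)$, which is a sum of martingale differences. Let $t\ge2$ be the last action on which $f$ depends, so that $D_tf$ is not identically zero. Keeping only term $t$ and using \eqref{eq:last} gives
\[
\Var_f(\hat g^{\row})\ge\E\big[(D_tf)^2\|(I-\Pi_t)S_{<t}\|^2\big]>0 .
\]
The minimum in Theorem~\ref{thm:main}(i) clearly vanishes if $g=0$. If $W$ is constant, then $M=P$ and $M^+g=g$, so it vanishes again.

\emph{Part (ii).} Suppose $\Gamma(U^{\row})=0$. By \eqref{eq:adm}, $U^{\row}=cS+P\lambda$. Since $P$ is determined by $b_{<d}$, applying $D_d$ gives
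\[
\Pi_dD_d(\hat fS)=D_d(cS).
\]
Work at the prefix $z$. The left side lies in $\mathcal H_d$ and $S_{<d}$ does not. So \eqref{eq:last} shows that $c(z,\cdot)$ is a constant $c_0$. Put $a(v)=\Pi_dS_{<d}+s_d(v)$. Applying $\Pi_d$ to the last display shows that the vector $(\hat f(z,v)-c_0)a(v)$ does not depend on $v$. If this vector is nonzero, all the $a(v)$ lie on one line. If it is zero, then $a(v_i)=0$ for at least two indices $i$. Both cases contradict affine independence. \qed

\subsection{Proof for Theorem~\ref{thm:rollout}}\label{app:rollout}
Given the rollouts, define
\[
\mathcal N=\Big\{(w_1,\dots,w_K):\ w_i\in\ran B_i,\ \sum_iw_i=0\Big\}.
\]
The projector $R$ onto $\mathcal N$ is given by $(Rx)_i=B_i(x_i-C^+\sum_kB_kx_k)$. Indeed, these vectors sum to zero because $\ran B_k\subseteq\ran C$. Moreover, for $w\in\mathcal N$,
\[
\sum_iw_i^\top\big(x_i-(Rx)_i\big)=\Big(\sum_iw_i\Big)^\top C^+\sum_kB_kx_k=0 .
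\]
Thus $(N_i)_i=R(U_i)_i$. If $x_i\in\ran B_i$ for all $i$ and $Z=\sum_ix_i$, expanding the square gives
\begin{equation}\label{eq:R}
0\le\|Rx\|^2=\sum_i\|x_i\|^2-Z^\top C^+Z .
\end{equation}

\begin{lemma}\label{lem:rho}
Let the pairs $(b^i,x_i)$ be i.i.d., with $x_i\in\ran B_i$ and $\E x_i=0$. Put $Z=\sum_ix_i$. Then
\[
\E[Z^\top C^+Z]\le K\rho_K\E\|x_1\|^2,\qquad\E[x_1^\top C^+x_1]\le\rho_K\E\|x_1\|^2 .
\]
\end{lemma}
\begin{proof}
Every $B_i$ has range inside $\ran A$, so we work on that space. Let $m=\delta(K-1)$, and let $E_i$ be the event that $\lambda_{\min}(C-B_i)<m/2$. It is independent of $(b^i,x_i)$. Call its probability $\pi$.

If some $E_i$ fails, then $C\succeq(m/2)I$ and $Z^\top C^+Z\le2\|Z\|^2/m$. Otherwise we use \eqref{eq:R}. In both cases,
\[
Z^\top C^+Z\le\frac2m\|Z\|^2+\sum_i\|x_i\|^2\mathbf 1_{E_i}.
\]
The right side has mean $K(2/m+\pi)\E\|x_1\|^2$. The same inequality for $(x_1,0,\dots,0)$ bounds $\E[x_1^\top C^+x_1]$ by $(2/m+\pi)\E\|x_1\|^2$. It remains to bound $\pi$.

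The matrix Chernoff bound \citep{tropp} states the following. If $Y$ is a sum of independent $r\times r$ matrices between $0$ and $I$, and $\lambda_{\min}(\E Y)=m$, then $\Pr(\lambda_{\min}(Y)\le m/2)\le re^{-m/8}$. Hence $\pi\le ne^{-m/8}$.

If $W=\R^n$ and $\mu<1$, then
\[
\E\|C-B_1-(K-1)A\|_F^2=(K-1)\big(\E\|u\|^4-\|\E uu^\top\|_F^2\big)\le(K-1)(1-\mu^2)\le2m .
\]
On $E_1$ this norm exceeds $m/2$, so Markov's inequality gives $\pi\le8/m$.
\end{proof}

\emph{Mean and variance.} Exchangeability and $\sum_iN_i=0$ give $\E N_i=0$. Since $N_i\perp S_i$ and $R$ is a projector, $\sum_iG_i^\top N_i=-\sum_iU_i^\top N_i=-\sum_i\|N_i\|^2$. Using exchangeability and $\sum_iN_i=0$ again,
\[
\E[G_1^\top N_1]=-\Gamma_K,\qquad\E[G_1^\top N_2]=\frac{\Gamma_K}{K-1},\qquad\E[N_1^\top N_2]=-\frac{\Gamma_K}{K-1}.
\]
For $\bar N=\frac1L\sum_{i\le L}N_i$ it follows that $\E\|\bar N\|^2=-\E[\bar G^\top\bar N]=\frac{K-L}{L(K-1)}\Gamma_K$. This proves \eqref{eq:gain}.

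\emph{General bounds.} Let $\varepsilon_i=B_i(U_i-\lambda)$ and $Z=\sum_i\varepsilon_i$. The tuple $(U_i-\varepsilon_i)_i$ is orthogonal to $\mathcal N$, so $(N_i)_i=R(\varepsilon_i)_i$. By \eqref{eq:R},
\begin{equation}\label{eq:GK}
K\Gamma_K=K\Gamma-\E[Z^\top C^+Z].
\end{equation}
Lemma~\ref{lem:rho} gives the lower bound on $\Gamma_K$. Since $C\preceq KI$ and $Z\in\ran C$, we have $\E[Z^\top C^+Z]\ge\E\|Z\|^2/K=\Gamma$. This gives the upper bound.

\emph{The bound for small $\mu$.} Let $W=\R^n$, and let $B_{ik}$ project onto $\{u_i,u_k\}^\perp$. Define $(\Lambda x)_i=\frac1K\sum_kB_{ik}(x_i-x_k)$. This operator is symmetric, its range lies in $\mathcal N$, and
\[
0\le x^\top\Lambda x=\frac1K\sum_{i<k}\|B_{ik}(x_i-x_k)\|^2\le\sum_i\|x_i\|^2 .
\]
Hence $\Lambda=R\Lambda R\preceq R$. Since $\E\|\varepsilon_1-\varepsilon_2\|^2=2\Gamma$, we obtain
\[
K\Gamma_K\ge\frac{K-1}2\,\E\|B_{12}(\varepsilon_1-\varepsilon_2)\|^2\ge\frac{K-1}2\Big(2\Gamma-4\E\|(I-B_{12})\varepsilon_1\|^2\Big).
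\]
Fix $b^1$ and a unit vector $e\perp u_1$. Put $\alpha=(u_2^\top e)^2$ and $\beta=(u_2^\top u_1)^2$, so that $\alpha+\beta\le1$. If $\beta<1$, then $\|(I-B_{12})e\|^2=\alpha/(1-\beta)\le\alpha+\beta$. If $\beta=1$, the norm is zero. Averaging over $b^2$ gives at most $2\mu$. As $\varepsilon_1\perp u_1$, this shows $\E\|(I-B_{12})\varepsilon_1\|^2\le2\mu\Gamma$, and the claim follows. \qed

\subsection{Proof for Theorem~\ref{thm:best}}\label{app:best}
Safety of $\hat g_{K,L}$ follows from Theorem~\ref{thm:rollout}. Below, a \emph{law} is a finitely supported distribution $\nu$ of $(X,y)$, where $X=(S,U,W)$ and $S,U\in W$. Every law with $\E S=\E U=0$ comes from an instance. To see this, take its support as the outcome set, with $p_\theta\propto\nu\,e^{\theta^\top S}$ at $\theta=0$. Let $T$ be safe, and put $H=T-\bar G$.

\emph{Step 1: the constraints $\E S=\E U=0$ do not help.} We claim that for every law $\nu$,
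\begin{equation}\label{eq:all}
\E_\nu H=0,\qquad\E_\nu\|T\|^2\le\E_\nu\|\bar G\|^2 .
\end{equation}
Fix $0<\eta<1/2$ and put $\gamma=(1-2\eta)/\eta$. Let $\nu_\eta$ give weight $1-2\eta$ to $\nu$, and weight $\eta$ to each of two atoms with $W=\R^n$ and
\[
(S,U,y)=(-\gamma\E_\nu U,\,-\gamma\E_\nu U,\,1),\qquad(S,U,y)=(-\gamma\E_\nu[S-U],\,0,\,0).
\]
Then $\nu_\eta$ is an instance, and $yS-U=0$ at both new atoms. So $\|\bar G\|\le C_0$ for a constant $C_0$ independent of $\eta$. Safety gives $\E_{\nu_\eta}H=0$ and $\E_{\nu_\eta}\|H\|^2\le4C_0^2$. A new atom is drawn with probability at most $2K\eta$, so by Cauchy--Schwarz,
\[
(1-2\eta)^K\|\E_\nu H\|\le2C_0\sqrt{2K\eta}.
\]
Also $(1-2\eta)^K\E_\nu\|T\|^2\le\E_{\nu_\eta}\|T\|^2\le\E_{\nu_\eta}\|\bar G\|^2$. Letting $\eta\to0$ proves \eqref{eq:all}.

In particular, $T$ is square-integrable on every input. Average it over its private randomness and over permutations within the evaluated and the unevaluated rollouts. This preserves \eqref{eq:all}. Since $\hat g_{K,L}$ is invariant under these permutations, it reduces $\Var(T)$ and $\E\|T-\hat g_{K,L}\|^2$ by the same amount. We may thus assume that $T$ is deterministic and symmetric in this sense.

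\emph{Step 2: unbiasedness holds sample by sample.} We use the argument of \citet{halmos}. If a symmetric function of i.i.d.\ draws from a finite set has mean zero under all positive weights, then it vanishes identically. This is because its mean is a homogeneous polynomial in the weights, whose coefficients are positive multiples of its values.

Consider full data $(X_i,y_i)_{i\le K}$. For $J\subseteq[K]$ with $|J|=L$, let $H_J$ be the value of $H$ when the rollouts in $J$ are the evaluated ones. The sum $\sum_JH_J$ is symmetric, so by \eqref{eq:all} it is identically zero. Let $w_i$ be the average of $H_J$ over $J\ni i$. Then $\sum_iw_i=0$. Since $\sum_{J\ni i}H_J=-\sum_{J\not\ni i}H_J$, the vector $w_i$ does not depend on $y_i$. Therefore
\[
\E_\nu[H\mid X_1,y_1]=\E_\nu[w_1\mid X_1,y_1]=:\psi_\nu(X_1)
\]
depends only on $X_1$.

\emph{Step 3: safety forces $w_i\perp S_i$.} Let $m(X)=\E_\nu[y\mid X]$. By symmetry $\E_\nu[H^\top\bar G]=\E_\nu[H^\top G_1]$, so \eqref{eq:all} becomes
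\begin{equation}\label{eq:safe}
\E_\nu\|H\|^2+2\E_\nu\big[\psi_\nu(X)^\top(m(X)S-U)\big]\le0 .
\end{equation}
As $\E_\nu\|\psi_\nu\|^2\le\E_\nu\|H\|^2$, this implies $\E_\nu\|H\|^2\le4\E_\nu\|m(X)S-U\|^2$. This bound involves the rewards only through their conditional mean.

Fix a record $x$ in the support of $\nu$, with score $S_x$, and fix $a\in\R$. Define $\nu'$ by tossing an independent coin of bias $\eta$ for each draw, and adding $a/\eta$ to $y$ if the coin shows heads and $X=x$. The distribution of $X$ is unchanged, and $m$ becomes $m+a\mathbf 1_x$. So $\E_{\nu'}\|H\|^2\le C_a$, with $C_a$ independent of $\eta$. Split on whether any of the $K$ coins shows heads. For every record $x'$ in the support, Cauchy--Schwarz gives
\[
\nu(x')\,\big\|\psi_{\nu'}(x')-(1-\eta)^K\psi_\nu(x')\big\|\le\sqrt{C_aK\eta}.
\]
Thus $\psi_{\nu'}\to\psi_\nu$ as $\eta\to0$. Apply \eqref{eq:safe} to $\nu'$, drop its first term, and pass to the limit:
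\[
\E_\nu\big[\psi_\nu(X)^\top(m(X)S-U)\big]+a\,\nu(x)\,\psi_\nu(x)^\top S_x\le0 .
\]
This holds for all real $a$, so $\psi_\nu(x)^\top S_x=0$. For fixed $X_1=x$, the quantity $w_1^\top S_x$ is a symmetric function of the other $K-1$ draws. By the argument in Step 2 it is identically zero.

\emph{Step 4: projection.} Under either hypothesis of the theorem, $w_i\in W(b^i)$. Hence $(w_i)_i\in\mathcal N$. Fix the full data and let $J$ be uniform. Write $\bar G_J$ and $\bar N_J$ for averages over $J$. Since $(N_i)_i$ is the projection of $(U_i)_i$ onto $\mathcal N$,
\[
\E_J[H_J^\top\bar G_J]=\frac1K\sum_iw_i^\top G_i=-\frac1K\sum_iw_i^\top U_i=-\frac1K\sum_iw_i^\top N_i=-\E_J[H_J^\top\bar N_J].
\]
Taking expectations gives $\E[H^\top\hat g_{K,L}]=0$. This also holds with $H=\bar N$, because $\hat g_{K,L}$ is itself safe. So $T-\hat g_{K,L}=H-\bar N$ has mean zero and is orthogonal to $\hat g_{K,L}$. This proves the identity. \qed

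\subsection{Proof for Corollary~\ref{cor:poly}}\label{app:poly}
Put $\sigma^2=\Var(\hat fS)$ and $\zeta=\tilde U(b)-U^{\row}(b)$. Then $\E[\zeta\mid b]=0$ and $\tilde U(b)\in W^{\row}(b)$. The $2d$ completions are conditionally independent. By the law of total variance each contributes at most $\sigma^2$, so $\E\|\zeta\|^2\le2d\sigma^2$. Orthogonality of martingale differences also gives $\Gamma(U^{\row})\le\E\|U^{\row}\|^2\le\sigma^2$.

Given $b^1,\dots,b^K$, the output of Algorithm~\ref{alg} is affine in $(U_i)_i$. Let $\hat g_{K,1}$ be the output with the exact $U^{\row}$. Let $\bar\zeta_1$ be the averaged error at $b^1$, and let $\zeta_i$ be a single-copy error at $b^i$. Then
\[
\hat g=\hat g_{K,1}-(I-R_{11})\bar\zeta_1-\sum_{i\ge2}B_1C^+B_i\zeta_i,
\]
where $R_{11}$ is the first diagonal block of $R$. The errors are conditionally independent and centered. So $\hat g$ is unbiased, and the variances of the terms add. Each term lies in $W(b^1)$.

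Since $0\preceq R_{11}\preceq I$, the first error term contributes at most $2d\sigma^2/(K-1)\le d\rho_K\sigma^2$. By exchangeability and Lemma~\ref{lem:rho}, the others contribute
\[
\sum_{i\ge2}\E\|B_iC^+B_1\zeta_1\|^2\le\E\big[(B_1\zeta_1)^\top C^+B_1\zeta_1\big]\le2d\rho_K\sigma^2 .
\]
Theorem~\ref{thm:rollout} gives $\Var_f(\hat g_{K,1})\le\Var_f(\hat g^{\row})-\Gamma(U^{\row})+\rho_K\sigma^2$. Adding the three bounds proves the inequality. The number of rollouts is $K+4d(K-1)\le5dK$. \qed

\subsection{Additional Remarks}
\begin{remark}[The rate $1/(\delta K)$ is sharp]
Let $W=\R^2$ and $0<\delta\le1/2$. With probability $1-\delta$ let $S=\pm e_1$ and $U=0$. With probability $\delta$ let $S=\pm e_2$ and $U=\pm e_1$. All signs are fair and independent. Then $A=\operatorname{diag}(\delta,1-\delta)$, $\varepsilon=U$ and $\Gamma=\delta$. Given $r\ge1$ draws of the second kind, $Z^\top C^+Z$ is a squared sum of $r$ signs divided by $r$, so it has mean one. By \eqref{eq:GK},
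\[
1-\frac{\Gamma_K}{\Gamma}=\frac{1-(1-\delta)^K}{\delta K}.
\]
For $K\ge1/\delta$ this matches $\rho_K$ up to a constant. By Theorem~\ref{thm:best}, no safe rule converges faster.
\end{remark}

\begin{remark}[Trajectory-wise control variates are also improved]
With values computed from $\hat f$, the estimator of \citet{cheng} and \citet{abc} is $(f-\hat f)S+Y$. Here $Y=\sum_j\E[\hat fs_j\mid b_{<j}]$ depends only on $b_{<d}$. Take $W=\R^n$, and suppose that at each prefix $z$ of length $d-1$ the vectors $S(z,v)$ span at least a plane. If $\Gamma=0$, then $Y(z)+\lambda$ is a multiple of every $S(z,v)$, and hence is zero. So this estimator is strictly improved for every reward unless $Y$ is constant, in which case it is already a difference estimator.
\end{remark}

\end{document}
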